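\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\wt}{{\sf wt}}
\newcommand{\opt}{{\sf opt}}
\newcommand{\Tour}{\textsc{Tour}}

\title{Weight-Sensitive Parallel Approximation of\\ Nearest Neighbor Interchange Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic CREW-PRAM algorithm for the weighted nni-distance that runs in $O(\log n)$ time on $n$ processors. For any two phylogenies on $n$ taxa at finite distance $\opt$, it outputs a transformation of cost at most $(2\log n+13)\cdot\opt$. The best previous ratio was $4\log n+4$, even sequentially, and the previous parallel algorithm needs $O(n\log n)$ CRCW processors on general inputs.

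Our ratio also adapts to the weights. For trees without good edge-pairs it is $O(\rho(w))$, where $\rho(w)$ is an explicit function of the multiset $w$ of internal edge-weights with $1\le\rho(w)\le\log n$. For independent uniform or exponential weights this is a \emph{constant} ratio with high probability, for all such pairs of trees at once. General inputs obey the same bound piece by piece. We show that for every $w$ the largest possible distance is $\Theta(\rho(w))$ times the total internal weight. Moreover, a ratio $o(\rho(w))$ for any family of multisets, one of each size, would give a ratio $o(\log n)$ for unweighted trees without common splits.
\end{abstract}

\section{Introduction}

A \emph{phylogeny} describes the descent of a set of \emph{taxa} by a tree whose leaves are the taxa and whose internal nodes have degree three. In a \emph{weighted} phylogeny, each edge also records an amount of evolutionary change. Different data and different reconstruction methods tend to produce different trees for the same taxa, so one needs to measure how far apart two trees are.

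One of the oldest measures is due to Robinson \cite{Rob}. A \emph{nearest neighbor interchange} (nni) exchanges two subtrees at opposite ends of an internal edge and is charged the weight of that edge. The \emph{nni-distance} of two trees is the least total charge for turning one into the other. We study how well, and how fast in parallel, it can be approximated. Throughout, $n$ is the number of taxa and logarithms are binary.

\subsection{Previous Results}

Culik and Wood \cite{CW} showed that $O(n\log n)$ operations always suffice for unweighted trees. Li, Tromp and Zhang \cite{LTZ} lowered this to $n\log n+O(n)$ by simulating merge-sort, and obtained the approximation ratio $\log n+O(1)$. They also gave an $\Omega(n\log n)$ lower bound on the largest distance, using the encoding method of Sleator, Tarjan and Thurston \cite{STT}.

DasGupta, He, Jiang, Li, Tromp and Zhang \cite{DG} showed that the distance is NP-hard to compute. For weighted trees they achieved the ratio $4\log n+4$ in time $O(n^2)$. Their algorithm first cuts the trees at the \emph{good edge-pairs}, which are the edges that the trees have in common. Hon, Kao, Lam, Sung and Yiu \cite{Hon} reduced the time to $O(n\log n)$. We know of no later improvement of the weighted ratio.

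Gast and Hauptmann \cite{GH} parallelized this approach. Their main theorem gives ratio $O(\log n)$ in $O(\log n)$ time on a CRCW-PRAM. It uses $n$ processors if there are no good edge-pairs, and they use $O(n\log n)$ processors to find such pairs.

\subsection{Our Work}

We improve this theorem in the ratio, the number of processors and the machine model. Let $w=(w_1\le\dots\le w_m)$ be the weights of the $m=n-3$ internal edges, let $W$ be their sum, and put $w_0=0$. Define
\begin{equation}\label{eq:rho}
 \rho(w)=\frac1W\sum_{k=1}^m (w_k-w_{k-1})\,(m-k+1)\,\frac{\log(m+1)}{\log(k+1)} .
\end{equation}
Our algorithm (Theorem~\ref{thm:main}) is deterministic and takes $O(\log n)$ time on $n$ CREW processors, including the search for good edge-pairs. Its ratio is always at most $2\log n+13$. If there are no good edge-pairs, its ratio is also $O(\rho(w))$. Otherwise this bound holds with the largest value of $\rho$ among the pieces into which the good edges cut the trees.

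For equal weights $\rho(w)=\log(m+1)$, so the worst case remains logarithmic. But $\rho(w)=o(\log n)$ as soon as an unbounded number of edges have weight $o(W/m)$. If $n^{\Omega(1)}$ edges have weight $O(W/(m\log n))$, then $\rho(w)=O(1)$. The latter holds with high probability for independent uniform or exponential weights (Corollary~\ref{cor:random}). So, in the setting without good edge-pairs, the logarithmic ratio of \cite{DG,GH} becomes a constant for almost all weight vectors, whatever the two topologies and the placement of the weights.

The function $\rho$ is the right one in two senses. First, for every $w$ the largest distance between two trees with weights $w$ is $\Theta(\rho(w)W)$ (Theorem~\ref{thm:diam}). Second, a ratio $o(\rho(w))$ for any one family of weight vectors would break the logarithmic barrier for unweighted trees without common splits (Theorem~\ref{thm:red}).

The main idea is to assemble the light edges into a hierarchy of memories inside the tree. Heavy edges and leaves pass through it inside subtrees that are only moved as a whole, so each edge in the heavier half is operated on a constant number of times. The analysis by thresholds and the square-root recursion are borrowed from algorithms for hierarchical memory \cite{AACS,FLPR}. The lower bound cuts a sequence into phases in the manner of Hong and Kung \cite{HK}. Linearization and merge-sort come from \cite{CW,LTZ,DG}.

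Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:lin} and~\ref{sec:merge} lead to the ratio $2\log n+13$. Sections~\ref{sec:light} and~\ref{sec:par} construct the weight-sensitive sequence and compute it in parallel. Section~\ref{sec:good} treats good edge-pairs and completes the algorithm. The lower bounds are in Section~\ref{sec:low}.

\section{Preliminaries}\label{sec:pre}

\begin{Def}
A \emph{phylogeny} is an unrooted tree whose internal nodes have degree $3$, whose leaves are labeled bijectively by the taxa, and whose edges have positive weights. If the edges $f,e,g$ form a path, the \emph{nni-operation} $(f,e,g)$ exchanges the points of attachment of $f$ and $g$, which take their subtrees along. It \emph{operates on} $e$ and costs $\wt(e)$. The least cost of transforming $T_1$ into $T_2$ is $d(T_1,T_2)$. The least number of operations needed when all weights are erased is $d_0(T_1,T_2)$.
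\end{Def}

Edges keep their names and weights under operations, and every operation is its own inverse. We identify a leaf with its edge. We assume that each leaf has the same weight in both input trees and that the multisets of internal weights agree, since otherwise the distance is infinite. The \emph{split} of an internal edge is the bipartition of the taxa that it induces.

\begin{Def}
Internal edges $e$ of $T_1$ and $e'$ of $T_2$ form a \emph{good edge-pair} if they have the same weight, the same split, and the same multisets of weights on corresponding sides. An internal edge is \emph{good} if it lies in such a pair, and \emph{bad} otherwise. A \emph{piece} is a connected component of the bad edges of a tree.
\end{Def}

What lies on the two sides of an edge changes only when we operate on that edge. This gives the standard lower bound.

\begin{Lem}[\cite{DG}]\label{lem:bad}
The distance $d(T_1,T_2)$ is at least the total weight of the bad edges of $T_1$.
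\end{Lem}

Root both trees at the same leaf. The pairing of good edges preserves ancestry, so the pieces of $T_1$ and $T_2$ correspond and have the same boundary edges. Subtracting the multisets below these edges shows that corresponding pieces have the same weights. With its boundary edges regarded as leaves, each pair of pieces is an instance that can be solved independently of the others.

\subsection{Weight Profiles}

The \emph{profile} of a tree or a piece is the sorted vector $w=(w_1,\dots,w_m)$ of its internal weights. The position of an edge in this order is its \emph{rank}, with ties broken arbitrarily. We give the same name to edges of equal rank in the two trees of an instance. Put
\[
 \delta_k=w_k-w_{k-1},\qquad \lambda_k=\frac{\log(m+1)}{\log(k+1)},\qquad
 \Phi(w)=\sum_{k=1}^m\delta_k(m-k+1)\lambda_k=\rho(w)W .
\]
Since $W=\sum_k\delta_k(m-k+1)$, the number $\rho(w)$ is an average of the $\lambda_k$ and lies in $[1,\log(m+1)]$. Splitting the sum after any index $k$ gives
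\begin{equation}\label{eq:two}
 \rho(w)\le\lambda_k+\frac{m\,w_k}{W}\log(m+1).
\end{equation}
For a sequence of operations, let $N_k$ be the number of its operations on edges of rank at least $k$. Then
\begin{equation}\label{eq:cost}
 \text{cost}=\sum_{k=1}^m\delta_kN_k .
\end{equation}

\subsection{Parallel Tools}

We use a CREW-PRAM with words of $\Theta(\log n)$ bits, on which weights are compared and added in unit time. A computation on an object of size $m$ is \emph{fast} if it takes $O(\log m)$ time and $O(m\log m)$ work. Processors are allocated by prefix sums, so our fast computations run in $O(\log m)$ time on $m$ processors. We need the following deterministic results, each with time $O(\log N)$ on inputs of size $N$.
\begin{itemize}
\item Prefix sums, prefix computations on linked lists, Euler tours, and sums, minima and maxima over all subtrees take $O(N)$ work \cite{JaJa}. So does the preprocessing for constant-time lowest common ancestor (LCA) queries \cite{SV}.
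\item Cole's merge-sort takes $O(N\log N)$ work and produces the sorted list at every node of a complete binary merge tree \cite{Cole}.
\item Sorting $N$ integers of $O(\log N)$ bits takes $O(N\sqrt{\log N})$ work \cite{HS}.
\end{itemize}

\section{Parallel Approximation of the nni-Distance}

Until Section~\ref{sec:good} we consider two arbitrary trees with the same leaves and the same $m$ named internal edges.

\subsection{Linearizing Trees}\label{sec:lin}

We write a hanging subtree as a \emph{term}. A term is either a leaf $x$, or $e(X,Y)$ with top edge $e$ and subterms $X,Y$. The \emph{word} of $x$ is $x$. The word of $e(X,Y)$ is the word of $X$, then $e$, then the word of $Y$. The tree formed by three terms at a common node is $\langle X,Y,Z\rangle$.

A \emph{token} is a pair $(e,x)$ of an internal edge and a leaf, and its rank is that of $e$. The \emph{list} $(e_1,x_1),\dots,(e_m,x_m)$ with \emph{ends} $(a,x_0;b)$ is the linear tree
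\begin{equation}\label{eq:list}
 \big\langle\, e_1(x_1,e_2(x_2,\dots e_m(x_m,b)\dots)),\ a,\ x_0\,\big\rangle .
\end{equation}
Operating on $e_i$, we can exchange a leaf at one end of $e_i$ with a leaf at its other end and change nothing else. We call this a \emph{leaf exchange}.

\begin{Lem}\label{lem:lin}
Let $R$ be any term with word $x_0e_1x_1\dots e_mx_m$. Then $\langle R,a,b\rangle$ can be transformed into the list \eqref{eq:list} with one operation per internal edge. Every phylogeny can be transformed into a list with prescribed ends with at most $7$ operations per internal edge. Both sequences can be computed fast.
\end{Lem}
\begin{proof}
Consider the path from $a$ to $b$ and the terms hanging from it. Suppose that $e(X,Y)$ hangs at a node whose path edge towards $b$ is $g$. Operate on $e$, exchanging $g$ with the top edge of $X$. This inserts $e$ into the path, with $X$ hanging just before it and $Y$ just after it. The word read along the path does not change. Doing this for all internal edges in preorder yields \eqref{eq:list}. The edge $g$ is the symbol that follows the word of $e(X,Y)$ in $x_0e_1\dots x_mb$, so an Euler tour gives all the operations.

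Every phylogeny has two leaves with a common neighbor, and so has the form $\langle R,a,b\rangle$. In a list, two leaves can be transposed by leaf exchanges that use each edge at most twice. Three transpositions install the prescribed ends.
\end{proof}

\subsection{Sorting Edges and Leaves Together}\label{sec:merge}

We view a term $e(x,A)$ as a \emph{stack} with the token $(e,x)$ on top of $A$. A list then consists of three stacks, two of them empty. One operation on $e$ moves a token from any stack to any other:
\begin{equation}\label{eq:stack}
 \langle e(x,A),B,C\rangle\ \longrightarrow\ \langle A,e(x,B),C\rangle .
\end{equation}
A \emph{reordering} changes the order of the tokens of a list and keeps its ends.

\begin{Lem}\label{lem:merge}
Every reordering of $m$ tokens can be done with at most $\lceil\log m\rceil+1$ operations per edge. The sequence can be computed fast.
\end{Lem}
\begin{proof}
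Let $A$ be the input stack. A recursive call takes the top $s$ tokens of $A$ and leaves them on a specified stack $X$, in target order or its reverse as requested. If $s=1$, it moves the token unless $X=A$. Otherwise name the other two stacks $Y,Z$ so that $Y\ne A$. Sort the top $\lceil s/2\rceil$ tokens onto $Y$ and then the next $\lfloor s/2\rfloor$ onto $Z$, both in the opposite direction. Finally merge the two sequences onto $X$. A token moves at most once per call containing it, which gives the bound.

Cole's algorithm, with dummy keys as padding, gives the sorted sequences of all calls. To write down a move \eqref{eq:stack} we need the edges beneath the token before and after the move. Each of them belongs to a neighbor in one of the sorted sequences, or is the top edge of a stack with the tokens of the call removed. A call inherits these three top edges from its parent, except for one, which is the top of its sibling's input or output. So they can be computed top-down. The position of each move in the output follows from the sizes of the calls.
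\end{proof}

Reorderings never separate an edge from its leaf. The next lemma shows that two of them are nevertheless enough.

\begin{Lem}\label{lem:tokens}
$T_1$ can be transformed into $T_2$ by two reorderings and at most $9$ further operations per edge. The further operations and the lists before and after each reordering can be computed fast.
\end{Lem}
\begin{proof}
By Lemma~\ref{lem:lin}, turn $T_1$ into a list $L_1$, and $T_2$ into a list $L_2$ with the same ends. This takes at most $1+7$ operations per edge. Let $\varphi_j(e)$ be the leaf paired with $e$ in $L_j$, and let $\gamma=\varphi_1^{-1}\circ\varphi_2$.

Reorder $L_1$ so that every cycle $e,\gamma(e),\gamma^2(e),\dots$ appears consecutively and in this order. In each cycle, carry the first leaf to the last token by leaf exchanges. This uses each edge at most once. Now every edge $f$ is paired with $\varphi_1(\gamma(f))=\varphi_2(f)$, so a second reordering produces $L_2$. Finally undo the linearization of $T_2$. The cycles and the positions within them are found by pointer jumping.
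\end{proof}

\begin{Cor}\label{cor:two}
$T_1$ can be transformed into $T_2$ with at most $2\lceil\log m\rceil+11$ operations per edge. The sequence can be computed fast.
\end{Cor}

The corollary also applies inside a tree. Let $F$ be a set of internal edges that is connected in both $T$ and $T'$, and suppose that contracting $F$ makes the two trees equal. Treating the edges adjacent to $F$ as leaves, we can transform $T$ into $T'$ by operations on $F$ alone. If $|F|\le5$, we call this a \emph{local step on $F$}. It consists of $O(1)$ operations, and one processor can write them down in constant time given the edges in and adjacent to $F$.

\subsection{Sorting with Light Edges}\label{sec:light}

We now sort a list by rank while sparing its heavy edges. The central step uses the lighter half of the list, once it is sorted, to sort the heavier half.

\begin{Lem}\label{lem:half}
Let $r\ge2^{13}$ and $h=\lceil r/2\rceil$. Let $(e_1,x_1),\dots,(e_r,x_r)$ be a list in which $e_j$ has rank $j$ for all $j\le h$. It can be sorted by rank with $O(1)$ operations on each edge of rank greater than $h$, and with
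\[
 N_k=O\!\left(\frac{r\log r}{\log(k+1)}\right)\qquad\text{for all }k\le h .
\]
\end{Lem}

We describe the construction first and then prove the lemma.

\paragraph{The Memories}
Put $\ell_1=\lfloor\log r\rfloor-4$. While $\ell_i\ge9$, put $\ell_{i+1}=\lceil(\ell_i+\log\ell_i)/2\rceil$. Let $\ell_J\le8$ be the last value, so that $J\ge2$. Let $n_i=2^{\ell_i}$. Then $r/32<n_1\le r/16$ and $\ell_{i+1}\le\frac78\ell_i$. Moreover
\begin{equation}\label{eq:sizes}
 \Big(\frac{n_i}{n_{i+1}}\Big)^2\le\frac{n_i}{\ell_i},
 \qquad
 2^{i-1}\ell_i\le\ell_1\prod_{j<i}\Big(1+\frac{\log\ell_j+2}{\ell_j}\Big)=O(\log r).
\end{equation}
The product is bounded because the $\ell_j$ decrease geometrically.

For $1\le i\le J$, the \emph{memory} $M_i$ is a complete binary term with $2n_i$ leaves. Its $n_i$ subterms with two leaves are \emph{containers}. Their places, numbered from left to right, are \emph{cells}. Writing $X\cdot Y$ for two terms joined under an edge, put
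\[
 R_J=M_J,\qquad R_i=R_{i+1}\cdot M_i\quad(J>i\ge0).
\]
Here the \emph{tape} $M_0$ is a term in which every left subterm is a leaf. Its size is chosen so that $R_0$ has $r+1$ leaves. Name the edges and leaves of $R_0$ so that its word is $x_0e_1\dots e_rx_r$. By Lemma~\ref{lem:lin}, run backwards, we can turn the list into $\langle R_0,a,b\rangle$.

For $i\ge1$ the term $R_i$ has at most $4n_i\le r/4$ leaves, and its word is a prefix of the whole word. Hence
\begin{equation}\label{eq:rank}
 \text{every internal edge of $R_i$ has rank less than $4n_i$}\qquad(i\ge1).
\end{equation}

\paragraph{The Heads}
For $0\le i\le J$, the \emph{head} of $M_i$ is the lower endpoint of its top edge, and the \emph{carrier} is the top edge of its right subterm. Delete the top edge of $M_i$, contract the carrier, and for $i\ge1$ regard the containers as leaves. The resulting tree is the \emph{frame} of $M_i$. All $e_j$ and $x_j$ with $j>h$ are edges of the frame of the tape.

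The head \emph{sits on} a frame edge $f$ if it subdivides $f$ into two parts, one of which is the carrier while the other keeps the name $f$. Initially it sits on the top edge of the left subterm, which is its \emph{home}. For every $f$ we fix the side on which the carrier lies, consistently with the initial tree. For a leaf of the frame, this is always the inner side. We use three kinds of local steps.
\begin{description}
\item[Move.] A head goes from $f$ to an adjacent frame edge $f'$. The set $F$ consists of the carrier and those of $f,f'$ that are internal in the frame.
\item[Swap.] The heads of $M_i$ and $M_{i+1}$, $i\ge1$, sit on containers, and these containers change places. The set $F$ is the path between the two heads, which has at most three edges.
\item[Trade.] The heads of $M_0$ and $M_1$, or of $M_1$ and $M_2$, exchange two internal edges or two leaves. The head of the tape offers the edge or leaf on which it sits. A head sitting on a container $e(x,y)$ offers $e$ or $x$. The set $F$ is the path between the heads, together with the at most two internal edges of the tree on which they sit.
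\end{description}
In each case $F$ is connected before and after the step, and contracting it makes the two trees equal. Note that \emph{moves and swaps never operate on the top edge of a container}.

A \emph{run} is a sequence of consecutive cells. The cells of a run of length $t$ in $M_i$ lie in a connected part of the frame that has $O(t+\ell_i)$ edges and contains the home. So a head can visit a sequence of $t$ cells made up of $s$ runs, and return home, in $O(t+s\ell_i)$ moves.

\paragraph{Sorting the Containers}
Suppose that the containers in $M_i$ carry distinct keys. Algorithm~\ref{alg:tour} rearranges them and returns a \emph{tour}, that is, an ordering of the cells of $M_i$ along which the keys increase. In every pass over a set of cells, the heads start and end at home.

\begin{algorithm}[htb]
\KwIn{Distinct keys on the containers in $M_i$, where $1\le i\le J$.}
\KwOut{A tour of $M_i$.}
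\lIf{$i=J$}{\Return the cells in the order of their keys}
$K:=n_i/n_{i+1}$\;
Divide the cells of $M_i$ into runs $I_1,\dots,I_K$ of length $n_{i+1}$\;
\lFor{$t=1$ \KwTo $K$}{\textsc{Process}$(I_t)$}
Let $G_1$ be the cells now holding the $n_{i+1}$ smallest keys, $G_2$ those holding the next $n_{i+1}$, and so on\;
\lFor{$t=1$ \KwTo $K$}{\textsc{Process}$(G_t)$}
\Return $G_1,G_2,\dots,G_K$, each listed from left to right\;
\BlankLine
\textbf{Procedure} \textsc{Process}$(G)$:\\
\Indp
Swap the containers in $G$ with those in $M_{i+1}$, passing over both from left to right\;
$\tau:=\Tour(i+1)$\;
Swap them back, passing over $G$ from left to right and over $M_{i+1}$ along $\tau$\;
\caption{$\Tour(i)$}\label{alg:tour}
\end{algorithm}

\begin{Lem}\label{lem:tour}
$\Tour(1)$ returns a tour that the head can follow in $O(n_1)$ moves. It never operates on the top edge of a container or on an edge outside $R_1$. It satisfies $N_k=O(r\log r/\log(k+1))$ for all $k$, whichever edges and leaves have been traded into the containers.
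\end{Lem}
\begin{proof}
By downward induction on $i$, a call leaves every memory with the set of containers it had before, and \textsc{Process}$(G)$ sorts the containers of $G$ from left to right. So the returned ordering is a tour.

After the first loop each $I_t$ is sorted, so each $G_u$ meets each $I_t$ in at most one run. The sets $G_u$, and hence the tour, therefore consist of at most $K^2\le n_i/\ell_i$ runs in total, by \eqref{eq:sizes}. Thus a tour of $M_i$ can be followed in $O(n_i)$ moves. This also holds for $i=J$, since $n_J\le256$. Apart from its subcalls, a call with $i<J$ makes $O(n_i+K^2\ell_i+Kn_{i+1})=O(n_i)$ moves and swaps.

There are $2^{i-1}n_1/n_i$ calls at level $i$, which together make $O(2^in_1)$ operations. These use only edges of $R_i$ outside the containers. Trades do not replace such edges, so their ranks are less than $4n_i$ by \eqref{eq:rank}. Hence level $i$ contributes to $N_k$ only if $\log(k+1)\le\ell_i+2$. By \eqref{eq:sizes}, this implies $2^i=O(\log r/\log(k+1))$. Summing the geometric series over these levels proves the bound.
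\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Build $\langle R_0,a,b\rangle$. It suffices to apply the sorting permutation to $e_{h+1},\dots,e_r$ and to $x_{h+1},\dots,x_r$ on the tape, leaving everything else as it was. Linearizing again then gives the sorted list.

Every permutation is a product of two involutions, since on a cycle the shift $j\mapsto j+1$ is $j\mapsto-j$ followed by $j\mapsto1-j$. We thus have four involutions, each with at most $r/4$ transpositions. Split them into at most $64$ \emph{batches} of at most $n_1/2$ disjoint transpositions. The objects of a batch are all internal edges or all leaves. We execute a batch as follows, cleaning up by reversal as in reversible computation \cite{Ben}.
\begin{enumerate}
\item Pass once over the tape and over $M_1$, trading each object of the batch into its own container.
\item Give the two containers of the $j$-th transposition the keys $2j-1$ and $2j$, and give the other containers in $M_1$ distinct larger keys. Run $\Tour(1)$.
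\item Put the head of $M_2$ on a cell, and follow the tour of $M_1$. The containers of a transposition lie in successive cells $p,q$ of the tour. Swap the container at $p$ into $M_2$, go to $q$, trade the two objects, return to $p$, and swap back. At the end, bring both heads home.
\item Repeat the local steps of 1 and 2 backwards, at the same positions.
\end{enumerate}
The only net effect of step 3 is that paired containers have exchanged their objects. Step 4 returns every container to its original cell and gives it back its original edge or leaf. In doing so it puts each object at the tape position of its partner, as required.

Step 3 traverses each part of the tour at most three times. So everything other than $\Tour(1)$ and its reversal takes $O(r)$ operations, and Lemma~\ref{lem:tour} gives the bound on $N_k$. An edge of rank greater than $h$ is always a frame edge of the tape or the top edge of a container. During a batch it is operated on only when the head of the tape passes it and when it is traded, hence $O(1)$ times. Building and linearizing $R_0$ add two operations.
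\end{proof}

\begin{Lem}\label{lem:light}
Every reordering of $m$ tokens can be done with $N_k=O((m-k+1)\lambda_k)$ for all $k$, and hence at cost $O(\Phi(w))$.
\end{Lem}
\begin{proof}
It suffices to sort by rank, since we can then reverse the sorting of the target list. \emph{Stage $r$} sorts the first $r$ tokens, given that they have the ranks $1,\dots,r$ in some order. It treats the rest of the list as a leaf. We run stage $m$.

If $r<2^{13}$, use Lemma~\ref{lem:merge}. Otherwise let $h=\lceil r/2\rceil$. Deal the $r$ tokens onto the two empty stacks according to whether their rank exceeds $h$. Put back the heavy tokens and then the light ones. This takes two operations per edge and preserves the order within each class. Then run stage $h$, and finally apply Lemma~\ref{lem:half}.

Each edge of rank greater than $\lceil m/2\rceil$ is operated on $O(1)$ times, so $N_k=O(m-k+1)$ for $k>\lceil m/2\rceil$. For smaller $k$, stage $r$ by itself contributes $O(r\lambda_k)$. The stage sizes sum to $O(m)$, and $m\le2(m-k+1)$. The cost bound follows from \eqref{eq:cost}.
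\end{proof}

\subsection{Generating the Sequence in Parallel}\label{sec:par}

The operations just described are to be applied one after another, but they can all be written down at once.

\begin{Lem}\label{lem:par}
The sequence of Lemma~\ref{lem:light} can be computed fast.
\end{Lem}
\begin{proof}
Dealing preserves relative order. So stage $r$ begins with the $r$ lightest tokens in their original order, and these are found by sorting them by original position. The edge beneath them, if $r<m$, is the first heavy edge of the enclosing stage. All stages can thus be treated simultaneously, and it suffices to handle stage $r$ in time $O(\log r)$ and work $O(r\log r)$.

The dealing is a prefix computation, and the involutions are found by pointer jumping. The tree at the beginning of each batch is then known. It remains to generate one batch.

\emph{The calls.} Describe a call of $\Tour(i)$ by the relative order of the keys in the cells of $M_i$. The effect of \textsc{Process} is known in advance: it sorts. We sort the containers by the pair (index of $I_t$, rank of key), and then by the pair (index of $G_u$, new cell). This gives the sets $G_u$, the tour, and the descriptions of all $2K$ subcalls, without waiting for any subcall. We do this for one level after another, using integer sorting. By \eqref{eq:sizes}, level $i$ takes time $O(\ell_i)$ and work
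\[
 O\big(2^in_1\sqrt{\ell_i}\,\big)=O\big(r\log r/\sqrt{\ell_i}\,\big).
\]
As the $\ell_i$ decrease geometrically, the totals are $O(\log r)$ time and $O(r\log r)$ work.

\emph{The steps.} Every call now knows the cells that its two heads visit. The path between two cells is determined by the highest bit in which their numbers differ, which we read from a table of size $n_1$. Prefix sums number the moves and swaps of each call and give the head positions at each of them. A bottom-up and a top-down pass over the calls place them in the whole sequence. The time is $O(\ell_i)$ for level $i$. The work is linear in the number of steps, which is $O(2^Jn_1)=O(r\log r)$.

\emph{The names.} To write down a step, we also need to know the containers in the $O(1)$ cells next to its heads. For each call of $\Tour(i)$, every cell of $M_i$ takes part in the same number of swaps: four within the call if $i<J$, and one before and one after it if $i>1$. The swaps at a cell can therefore be numbered directly. Create a record for each cell and each number of completed swaps at that cell. For each swap, link the record of either cell before the swap to the record of the other cell after it. The $O(r\log r)$ records form disjoint linked lists, one per container. A prefix computation on these lists writes the container into every record. A step finds the current record of a cell by comparing its own position with those of the $O(1)$ swaps at that cell that belong to the current call or subcall.

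Each local step of $\Tour(1)$ can now be expanded in constant time. The containers after $\Tour(1)$ are known as well, so steps 1 and 3 of the batch need only prefix sums along their passes. Step 4 is a reversed copy of steps 1 and 2 with the names of paired objects exchanged.
\end{proof}

Lemmas~\ref{lem:tokens}, \ref{lem:light} and~\ref{lem:par}, together with $W\le\Phi(w)$, give the following theorem.

\begin{Thm}\label{thm:phi}
For any two phylogenies with the same taxa, the same leaf weights and the same profile $w$, a transformation of cost $O(\rho(w)W)$ can be computed in $O(\log n)$ time on $n$ CREW processors.
\end{Thm}

\subsection{Detecting Good Edge-Pairs on $n$ Processors}\label{sec:good}

Like \cite{Hon,GH}, we use the subtree induced by each weight value. Those algorithms merge the subtrees in logarithmically many rounds. We replace the rounds by a single summation.

\begin{Lem}\label{lem:good}
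The good edge-pairs and the pieces can be computed fast.
\end{Lem}
\begin{proof}
Root both trees at the same leaf and identify each edge with its lower endpoint. Call two edges, one in each tree, \emph{partners} if the same taxa lie below them. As in Day's algorithm \cite{Day}, number the taxa in depth-first order of $T_1$, so that each edge of $T_1$ corresponds to an interval. For each edge of $T_2$, compute the minimum, the maximum and the number of the taxa below it. Sorting then identifies all partners.

For each internal edge $f$ of $T_1$, put a mark $(\wt(f),+1)$ on $f$. For each internal edge $f$ of $T_2$, find by pointer jumping the lowest edge at or above $f$ that has a partner, and put a mark $(\wt(f),-1)$ on that partner. For an edge $e$ of $T_1$, let $s_v(e)$ be the sum of the signs of the marks of weight $v$ at or below $e$. If $e$ has a partner $e'$, the negative marks at or below $e$ come precisely from the internal edges at or below $e'$. So internal partners $e,e'$ form a good pair if and only if $\wt(e)=\wt(e')$ and
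\[
 z(e):=\sum_v|s_v(e)|=0 .
\]

Let $U_v$ be the closure under LCA of the set of edges with a mark of weight $v$. The top element of $U_v$ has $s_v=0$, because the profiles agree. For any other $u\in U_v$, let $p(u)$ be its lowest proper ancestor in $U_v$. Add $|s_v(u)|$ to a counter at $u$ and subtract it from a counter at $p(u)$. Now sum the counters at or below an edge $e$. All contributions of $v$ cancel, except that of the highest $u\in U_v$ at or below $e$, and for this $u$ we have $s_v(u)=s_v(e)$. If there is no such $u$, then $s_v(e)=0$. Hence the sum is $z(e)$.

The sets $U_v$ have total size $O(n)$. To find them, sort the marks by weight and preorder number, add the LCAs of neighbors of equal weight, sort again, and remove duplicates. Then $p(u)$ is the LCA of $u$ and its predecessor. Prefix sums over the sorted marks and binary search give $s_v(u)$. One more sort collects the contributions to each counter, and subtree sums give $z$. Finally, pointer jumping identifies the pieces.
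\end{proof}

We can now state the main result. For a piece $P$, let $w_P$ be its profile and $W_P$ its total weight.

\begin{Thm}\label{thm:main}
Let $T_1,T_2$ be weighted phylogenies on $n$ taxa with $\opt=d(T_1,T_2)<\infty$. In $O(\log n)$ time on $n$ processors, a deterministic CREW-PRAM computes a sequence of nni-operations transforming $T_1$ into $T_2$ whose cost is both
\begin{enumerate}
\item at most $(2\log n+13)\cdot\opt$, and
\item $O\big(\sum_P\rho(w_P)W_P\big)$, and hence $O(\max_P\rho(w_P))\cdot\opt$, where $P$ ranges over the pieces of $T_1$.
\end{enumerate}
In particular, for trees with profile $w$ and no good edge-pair the ratio is $O(\rho(w))$.
\end{Thm}
\begin{proof}
Find the pieces by Lemma~\ref{lem:good} and give each as many processors as it has edges. For each pair of pieces, compute the sequences of Corollary~\ref{cor:two} and Theorem~\ref{thm:phi} and keep the cheaper one. Concatenate the results. The bounds follow because $\sum_PW_P\le\opt$ by Lemma~\ref{lem:bad}.
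\end{proof}

The hypothesis of the next corollary is satisfied by the uniform distribution on $(0,1)$ and by all exponential and gamma distributions.

\begin{Cor}\label{cor:random}
Let the internal weights be independent copies of a positive random variable $X$ without atoms and with finite mean $\mu$. Suppose that there are constants $c,\beta>0$ with $\Pr[X\le t\mu]\ge ct^\beta$ for $0<t\le1$.
\begin{enumerate}
\item With probability $1-o(1)$ we have $\rho(w)\le4$. In that case the algorithm has constant ratio on all pairs of trees with profile $w$ and no good edge-pair.
\item Fix any two topologies and any bijection between their internal edges, and then draw one weight for each matched pair. The expected cost of the output is $O(\mathbb E[\opt])$, with a constant depending only on $c$ and $\beta$. Here good edge-pairs are allowed.
\end{enumerate}
\end{Cor}
\begin{proof}
Let $m$ be large and $k=\lceil\sqrt{m+1}\,\rceil$, so that $\lambda_k\le2$. The expected number of weights not exceeding $\mu/\log(m+1)$ is at least $cm/\log^\beta(m+1)$. By the Chernoff bound, $w_k\le\mu/\log(m+1)$ except with probability $e^{-\Omega(\sqrt m)}$. Then \eqref{eq:two} gives $\Phi(w)\le2W+m\mu$. Since $W\ge m\mu/2$ with probability $1-o(1)$, the first claim follows.

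The same bound on the exceptional probability holds after conditioning on any single weight. As $\Phi(w)\le W\log(m+1)$ always holds, we get $\mathbb E[\Phi(w)]=O(m\mu)$ for every $m$. In the second claim the weights are almost surely distinct, so the pieces depend only on the topologies and the bijection. Apply the estimate to each piece and use Lemma~\ref{lem:bad}.
\end{proof}

\section{Lower Bounds for Every Weight Profile}\label{sec:low}

Both results of this section rest on one inequality between the weighted and the unweighted distance. All constants are independent of $w$, and $m$ is assumed to exceed a suitable absolute constant.

\begin{Lem}\label{lem:low}
Let $T_1,T_2$ have profile $w$, and suppose that $D=d_0(T_1,T_2)\ge m/20$. Then
\[
 d(T_1,T_2)+W\ \ge\ \frac{D}{68\,m\log(m+1)}\;\Phi(w).
\]
\end{Lem}
\begin{proof}
Take an optimal weighted sequence and an index $k$ with $\lambda_k>2$, that is, $k+1<\sqrt{m+1}$. Cut the sequence into at most $N_k/k+1$ phases, each with at most $k$ operations on edges of rank at least $k$. A phase operates on a set $F$ of fewer than $2k$ edges, and it only rearranges each connected component of $F$ internally. Apply Corollary~\ref{cor:two} to each component. This replaces the phase by at most $2k(2\lceil\log2k\rceil+11)\le34k\log(k+1)$ operations. Therefore
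\[
 D\le34(N_k+k)\log(k+1).
\]
For large $m$ we have $34k\log(k+1)\le D/2$, so $N_k\ge D/(68\log(k+1))=\theta m\lambda_k$, where $\theta=D/(68m\log(m+1))$.

The indices with $\lambda_k\le2$ contribute at most $2W$ to $\Phi(w)$. So \eqref{eq:cost} gives $d(T_1,T_2)\ge\theta(\Phi(w)-2W)$. Finally, $\theta\le1/2$ by Corollary~\ref{cor:two}.
\end{proof}

\begin{Thm}\label{thm:diam}
Let $T_1$ be any phylogeny with profile $w$. Let $T_2$ arise by permuting its leaves, together with their weights, uniformly at random. With probability $1-o(1)$,
\[
 d(T_1,T_2)=\Theta(\rho(w)W).
\]
In particular, the largest finite distance between trees with profile $w$ is $\Theta(\rho(w)W)$.
\end{Thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:phi}. At most $2^{O(n+t)}$ unweighted trees lie within $t$ operations of a given one \cite{STT,LTZ}. The unlabeled shape of $T_1$ has at most $n2^n$ automorphisms, so the topology of $T_2$ is uniform on at least $n!/(n2^n)$ trees. Hence $d_0(T_1,T_2)=\Omega(n\log n)$ with probability $1-o(1)$. Lemma~\ref{lem:low} then gives $d(T_1,T_2)+W=\Omega(\Phi(w))$.

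A given split of $T_1$ occurs in $T_2$ with probability at most $2m/\binom n2\le4/n$. By Markov's inequality and Lemma~\ref{lem:bad}, $d(T_1,T_2)\ge W/2$ with probability at least $1-8/n$. The two estimates together prove the claim.
\end{proof}

So no analysis that compares with the lower bound of Lemma~\ref{lem:bad} can give a ratio $o(\rho(w))$. The last theorem applies to all algorithms.

\begin{Thm}\label{thm:red}
Let $w$ be any profile of length $m$. Let $U_1,U_2$ be unweighted phylogenies on the same taxa, with $s$ internal edges, where $m/20\le s\le m/10$, and with no common split. In polynomial time one can construct trees $T_1',T_2'$ with profile $w$ and no good edge-pair such that
\[
 \Omega\Big(\frac{\rho(w)}{\log m}\Big)\cdot d_0(U_1,U_2)\ \le\ \frac mW\,d(T_1',T_2')\ \le\ O(1)\cdot d_0(U_1,U_2).
\]
Hence an $\alpha$-approximation for profile $w$ determines $d_0(U_1,U_2)$ within a factor $O(\alpha\log m/\rho(w))$.
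\end{Thm}
\begin{proof}
Let $\Delta=d_0(U_1,U_2)$. As there is no common split, $\Delta\ge s$. Fix a taxon $y$, let $X$ be the set of the other taxa, and let $X'$ be a disjoint copy of $X$. Hanging $U_j$ from the edge of $y$ gives a term $U_j[X]$ with $s+1$ internal edges. Put
\[
 T_1=\langle U_1[X],U_2[X'],Z\rangle,\qquad T_2=\langle U_1[X'],U_2[X],Z\rangle,
\]
where $Z$ is any term on new taxa with $m-2(s+1)$ internal edges. Give all leaves weight $1$. Place the weights $w$ at the same positions in both trees, with the $2(s+1)\le m/2$ smallest ones outside $Z$. Each of these is at most $2W/m$.

Starting from $T_1$, use $\Delta$ operations to give the first term the topology $U_2[X]$. By Lemma~\ref{lem:lin}, with the top edge in the role of the end $a$, turn both terms in the same way into stacks. Move their tokens alternately onto $Z$, and exchange each leaf with its adjacent copy. Move the tokens back, with the two bottom leaves trading roles. Then undo the linearizations and the first $\Delta$ operations. The result is $T_2$, and no edge of $Z$ was operated on. Thus $d(T_1,T_2)=O(\Delta W/m)$.

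Conversely, restrict a sequence from $T_1$ to $T_2$ to the taxa in $X$ and one taxon of $Z$. Each operation becomes an nni-operation or has no effect, so $d_0(T_1,T_2)\ge\Delta\ge m/20$. By Lemma~\ref{lem:low},
\[
 d(T_1,T_2)+W=\Omega\big(\Delta\,\rho(w)W/(m\log m)\big).
\]

It remains to remove the good edge-pairs. Choose three taxa $a,b,z$. By Lemma~\ref{lem:lin}, turn $T_1$ into a list $T_1'$ with ends $(a,z;b)$ and $T_2$ into a list $T_2'$ with ends $(b,z;a)$, at cost at most $7W$ each. Every split of $T_1'$ separates $z$ from $b$, and no split of $T_2'$ does. So there is no good edge-pair, and $d'=d(T_1',T_2')\ge W$. It follows that
\[
 d(T_1,T_2)+W\le d'+15W\le16d',\qquad d'\le d(T_1,T_2)+14W=O(\Delta W/m).\qedhere
\]
\end{proof}

\section{Summary}

The weighted nni-distance can be approximated within $2\log n+13$ in $O(\log n)$ time on $n$ CREW processors. The work $O(n\log n)$ is optimal for algorithms that list the operations, since that many can be necessary. Without good edge-pairs the ratio is also $O(\rho(w))$, which is constant when polynomially many edges are lighter than average by a logarithmic factor. For every profile, $\rho(w)W$ is the order of the largest distance.

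We have not improved the order of the ratio for equal weights. By Theorem~\ref{thm:red}, an asymptotic improvement on $\rho(w)$ for any family of profiles, one of each length, would also improve that case for trees without common splits. It would be interesting to know the best leading constant for weighted trees, and how much can be gained by lending light edges from one piece to another.

\end{document}
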